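# Merge Heights and Eigenvalues of the Distance Matrix: A Spectral Description of Hierarchical e-Clustering in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the greedy e-clustering method of Székely and Rizzo reproduces the spectrum of the distance matrix, up to constant factors in value and index. Fix the dimension $d$ and an exponent $\alpha\in(0,2)$. For every finite data set in $\mathbb R^d$, the $j$th largest merge height satisfies $K^{-1}\lambda_{2j}\le h_j\le K\lambda_{\lceil j/2\rceil}$. Here the $\lambda_j$ are the eigenvalues of the negated, doubly centered matrix of $\alpha$th powers of distances, and $K$ depends only on $d$ and $\alpha$. Every cluster is homogeneous: no two disjoint subsets of it are at e-distance more than $K$ times its height. At a sufficiently large relative gap in either sequence, the cluster indicators span nearly the same space as the constant vector and the leading eigenvectors. The upper bound on $h_j$ is false for Ward's method ($\alpha=2$), and the dependence of $K$ on $d$ cannot be removed. The results are applied to the heights in large samples and to the recovery of well separated classes with heavy tails.

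**Keywords:** Hierarchical classification; Energy distance; Principal coordinates; Martingale square function.

## 1. Introduction

In this paper we ask what the heights of a dendrogram say about the data. In practice a high merge is read as evidence of distinct groups, and a low merge as evidence that the resulting cluster is homogeneous. An agglomerative algorithm does not check the second reading. It examines one division of each cluster, and that division is the product of many earlier, irreversible choices.

Székely and Rizzo (2005) extended the method of Ward (1963) by merging clusters at minimum e-distance, a two-sample statistic built from a power $\alpha$ of Euclidean distance. Their aim was a method that accounts for homogeneity within clusters as well as heterogeneity between them. For $0<\alpha<2$ they proved that e-distance distinguishes any two distributions with finite moments of order $\alpha$. Their consistency result concerns independent samples specified in advance. It leaves open whether the clusters selected by the algorithm are homogeneous, and what their heights measure.

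We answer both questions in every fixed dimension. Let $h_1\ge h_2\ge\cdots$ be the merge heights. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of
$$G=-JDJ,\qquad D=(\|x-y\|^\alpha)_{x,y},\qquad J=I-n^{-1}\mathbf 1\mathbf 1^{T}.$$
Up to a factor of two, $G$ is the matrix of principal coordinate analysis (Gower 1966). Our main result implies that, for $0<\alpha<2$, every data set in $\mathbb R^d$ and every $j$,
$$K^{-1}\lambda_{2j}\le h_j\le K\lambda_{\lceil j/2\rceil},\qquad K=K(d,\alpha).\tag{1}$$
No model, separation condition, or bound on the sample size is assumed.

The comparison of heights with eigenvalues is an old question in classification. For hierarchies indexed by variance, Benzécri and Cazes (1978) showed that the sum of the $k$ largest heights is at most the sum of the $k$ largest eigenvalues, and that $h_1/\lambda_1$ has no general lower bound. França, Rizzo, and Vogelstein (2021) identified the optimal energy partition with kernel $k$-means and described its spectral relaxation. Großwendt, Röglin, and Schmidt (2019) analyzed the greedy algorithm for $\alpha=2$. They proved that its cost is within a constant factor of the optimum on the line and for well separated data, and that the factor can be exponential in the dimension. Such bounds concern sums of heights. Inequality (1) locates each height.

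On the spectral side, the closest ideas come from analysis. Estimating eigenvalues by counting suitably weighted cubes goes back to Birman and Solomjak (1967) and to Fefferman and Phong (see Fefferman 1983). The packing values used below are a variant of the inner mixed entropy of Lifshits, Linde, and Shi (2006). Ball (1992) bounded the smallest absolute eigenvalue of a distance matrix by the separation of the points. For graph Laplacians, Lee, Oveis Gharan, and Trevisan (2014) relate eigenvalues to optimal partitions, and Peng, Sun, and Zanetti (2017) relate eigenvectors to such partitions under a gap condition. None of these results treats an agglomerative algorithm.

We establish the following properties of the e-hierarchy:

- localization of every cluster (2.2),
- comparability of heights and eigenvalues (2.3),
- homogeneity within clusters (2.3),
- agreement of cluster spaces and eigenspaces (2.4).

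Section 2.5 gives examples that mark the limits of these results. Section 3 treats large samples (3.1) and classes with heavy tails (3.2). The longer proofs are in the Appendix.

Throughout, $X$ consists of $n\ge2$ observations in $\mathbb R^d$, counted with multiplicity, and $0<\alpha<2$ unless stated otherwise. The closed ball with center $u$ and radius $r$ is $\mathbb B(u,r)$, and its *double* is $\mathbb B(u,2r)$. The letters $K,K_1,K_2,\dots$ denote constants, at least one, that depend only on $d$ and $\alpha$. The value of $K$ may change between occurrences, and $f\lesssim g$ means $f\le Kg$. A letter subscript, as in $K_L$, indicates a further dependence. We have not tried to make the constants small.

## 2. The e-Hierarchy and the Spectrum

### 2.1 Cluster Distance and Its Hilbert Space Form

For disjoint nonempty $A,B\subset X$, let $\overline D_{AB}$ be the mean of $\|x-y\|^\alpha$ over $A\times B$, and define $\overline D_{AA}$ and $\overline D_{BB}$ likewise. The e-distance is
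$$e(A,B)=\frac{|A||B|}{|A|+|B|}\left(2\overline D_{AB}-\overline D_{AA}-\overline D_{BB}\right).\tag{2}$$
An *e-hierarchy* starts from singletons and repeatedly merges a pair at minimum e-distance. Ties may be broken in any way. The height $h_j$ is the e-distance of the merge that leaves $j$ clusters. We put $h_j=\lambda_j=0$ for $j\ge n$.

Székely and Rizzo (2005, equation (12)) proved that
$$e(A\cup B,C)=\frac{(|A|+|C|)e(A,C)+(|B|+|C|)e(B,C)-|C|e(A,B)}{|A|+|B|+|C|}.\tag{3}$$
When $A,B$ is a closest pair, the right side is at least $\min(e(A,C),e(B,C))$. Hence $h_1\ge h_2\ge\cdots$.

For $t>0$, let $\mathcal C(t)$ be the partition obtained after all merges of height at most $t$. Its clusters are at pairwise e-distance greater than $t$. Define
$$N(t)=|\mathcal C(t)|=1+\#\{j:h_j>t\},\qquad M(t)=1+\#\{j:\lambda_j>t\}.$$

We use a concrete form of the embedding of Schoenberg (1937). Let $\mathcal H$ be the space $L^2$ on $\mathbb R^d\times(0,\infty)$ with measure $\kappa r^{\alpha-d-1}du\,dr$, and put
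$$\psi_x(u,r)=(1-\|x-u\|/r)_+,\qquad \varphi(x)=\psi_x-\psi_0 .$$
Then
$$|\psi_x-\psi_y|(u,r)\le\min(1,\|x-y\|/r)\;\mathbf 1\{u\in\mathbb B(x,r)\cup\mathbb B(y,r)\}.\tag{4}$$
Because $0<\alpha<2$, this difference belongs to $\mathcal H$. By invariance and scaling, we can choose $\kappa$ so that $\|\varphi(x)-\varphi(y)\|^2=2\|x-y\|^\alpha$.

Let $\mu_A$ be the mean of $\varphi$ over $A$, called its *centroid*. Then $G$ is the Gram matrix of the vectors $\varphi(x)-\mu_X$, and
$$e(A,B)=\frac{|A||B|}{|A|+|B|}\|\mu_A-\mu_B\|^2=\frac{g^TGg}{g^Tg},\qquad g=\frac{\mathbf 1_A}{|A|}-\frac{\mathbf 1_B}{|B|}.\tag{5}$$
In particular, merges of height zero join only copies of one point.

Define the *scale* of a cluster at height $t$ by
$$R_t(C)=(t/|C|)^{1/\alpha}.$$
By (5), distinct clusters $A,B\in\mathcal C(t)$ satisfy
$$\|\mu_A-\mu_B\|^2>R_t(A)^\alpha+R_t(B)^\alpha .\tag{6}$$

### 2.2 Localization of Clusters

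The first theorem shows that greedy merges cannot gradually spread a cluster far beyond its scale.

**Theorem 1.** *For every $t>0$, each cluster $C\in\mathcal C(t)$ has a member $c(C)$, called its center, such that the following statements hold. Here $c_t(x)$ denotes the center of the cluster containing $x$.*

*(i) For every $C\in\mathcal C(t)$ and $r>0$,*
$$\#\{x\in C:\|x-c(C)\|>r\}\le Ktr^{-\alpha}.$$

*(ii) For every $u\in\mathbb R^d$ and $r>0$,*
$$\#\{x\in X\cap\mathbb B(u,r):\|x-c_t(x)\|>r\}\le Ktr^{-\alpha}.$$

The proof is in the Appendix. It treats the successive centroids as a martingale, whose square function can be bounded by a telescoping sum.

**Remark 1.** The bound in (ii) does not depend on how many clusters meet the ball. This is why the constant in (1) is independent of $j$.

Theorem 1 controls the variation left inside the clusters along any set of directions. The next statement is also proved in the Appendix.

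**Proposition 1.** *Let $\mu_t(x)$ be the centroid of the cluster of $\mathcal C(t)$ containing $x$. For every orthogonal projection $\Pi$ of finite rank in $\mathcal H$,*
$$\sum_{x\in X}\|\Pi(\varphi(x)-\mu_t(x))\|^2\lesssim t\,(\operatorname{rank}\Pi+N(t)).\tag{7}$$

### 2.3 Heights and Eigenvalues

We compare the heights and eigenvalues through a third, geometric sequence. The $j$th *packing value* is
$$\pi_j=\sup\ \min_{0\le i\le j}\ r_i^\alpha\,|X\cap\mathbb B(u_i,r_i)|,$$
where the supremum is over all families of $j+1$ balls with pairwise disjoint doubles.

**Theorem 2.** *There are constants $K,b\ge1$, depending only on $d$ and $\alpha\in(0,2)$, such that for every data set in $\mathbb R^d$, every e-hierarchy of it, and all integers $j\ge1$ and $m\ge0$,*
$$\pi_j\le K\lambda_j,\tag{8}$$
$$\lambda_{j+m}\le K\Big(1+\frac j{m+1}\Big)h_j,\tag{9}$$
$$h_{j+m}\le K\Big(1+\frac j{m+1}\Big)^b\pi_j.\tag{10}$$

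Taking $m=j-1$ or $m=j$ gives (1). Taking $m=0$ compares the three sequences at the same index, with factors polynomial in $j$.

*Proof.* For (8), take $j+1$ balls with disjoint doubles. Let $A_i=X\cap\mathbb B(u_i,r_i)$, and suppose $r_i^\alpha|A_i|\ge\tau>0$ for all $i$. The vectors $g=\sum_i a_i\mathbf 1_{A_i}/|A_i|$ with $\sum_i a_i=0$ form a space of dimension $j$. On this space $g^TGg=\|\sum_xg_x\psi_x\|^2$.

Consider the disjoint regions
$$\Omega_i=\mathbb B(u_i,3r_i/2)\times[r_i/4,r_i/2].$$
On $\Omega_i$ we have $\sum_xg_x\psi_x=a_if_i$, where $f_i$ is the mean of $\psi_x$ over $A_i$. For $r\in[r_i/4,r_i/2]$, the function $f_i(\cdot,r)$ is supported in $\mathbb B(u_i,3r_i/2)$, and its integral is a constant times $r^d$. The Cauchy–Schwarz inequality gives $\int f_i^2\,du\gtrsim r_i^d$. Therefore
$$g^TGg\gtrsim\sum_ia_i^2r_i^\alpha\ge\tau\sum_i\frac{a_i^2}{|A_i|}=\tau g^Tg,$$
and the minimax principle yields $\lambda_j\gtrsim\tau$.

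For (9), let $t>h_j$, so that $N(t)\le j$. The scatter operator $\sum_x(\varphi(x)-\mu_X)^{\otimes2}$ has the same nonzero eigenvalues as $G$. It is the sum of a between-cluster operator, of rank at most $j-1$, and the within-cluster operator $S_W=\sum_x(\varphi(x)-\mu_t(x))^{\otimes2}$. By (7), the $m+1$ largest eigenvalues of $S_W$ sum to at most $Kt(m+1+j)$. Weyl's inequality gives
$$\lambda_{j+m}\le\lambda_{m+1}(S_W)\le Kt\,\frac{m+1+j}{m+1}.$$
Now let $t$ decrease to $h_j$. Inequality (10) is proved in the Appendix. □

**Corollary 1 (Homogeneity).** *Distinct clusters of $\mathcal C(t)$ are at e-distance greater than $t$, while any two disjoint nonempty subsets of one cluster are at e-distance at most $Kt$. More precisely, if $C$ is formed at height $h$, then $e(A,B)\le Kh$ for all disjoint nonempty $A,B\subset C$.*

*Proof.* The merges inside $C$, taken in order, form an e-hierarchy of the data set $C$ with top height $h$. By (5), $e(A,B)$ is at most the largest eigenvalue for that data set. Apply (9) with $j=1$ and $m=0$. □

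Thus the one division of a cluster that the algorithm examines is within a constant factor of the best of its exponentially many divisions.

### 2.4 Clusters and Eigenvectors

Fix an orthonormal eigenbasis of $G$. Let $P_t$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on each cluster of $\mathcal C(t)$. Let $Q_t$ be the projection onto the span of $\mathbf 1$ and the eigenvectors with eigenvalue greater than $t$. Their ranks are $N(t)$ and $M(t)$. Similarly, $P^{(k)}$ is the projection for the partition into $k$ clusters, and $Q^{(k)}$ projects onto the span of $\mathbf 1$ and the first $k-1$ eigenvectors. We write $\|\cdot\|_F$ for the Frobenius norm.

**Theorem 3.** *Let $0<\varepsilon\le1$.*

*(i) If $L\ge K\varepsilon^{-b}$, then for every $t>0$,*
$$N(Lt)\le(1+\varepsilon)M(t),\qquad M(Lt)\le(1+\varepsilon)N(t),\qquad\|(I-P_t)Q_{Lt}\|_F^2\le\varepsilon N(t).$$

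*(ii) There is $L'$, depending only on $\varepsilon$, $d$ and $\alpha$, such that for every $t>0$,*
$$\|(I-Q_t)P_{L't}\|_F^2\le\varepsilon M(t).$$

*(iii) If $k\ge2$ and $X$ has at least $k$ distinct points, then*
$$\frac1k\|P^{(k)}-Q^{(k)}\|_F^2\le K\min\Big(\frac{h_k}{h_{k-1}},\frac{\lambda_k}{\lambda_{k-1}}\Big)^{1/(2b)}.$$

Statements (i) and (ii) say that the two nested families of subspaces approximately interlace, for any data. Statement (iii) says that at a large gap they nearly coincide, with a relative error bound independent of $k$.

*Proof.* (i) Apply Theorem 2 with $m=\lfloor\varepsilon j\rfloor$, so that $1+j/(m+1)\le2/\varepsilon$. The choice $j=M(t)$ gives the first inequality, and $j=N(t)$ gives the second.

The unit eigenvectors with $\lambda_i>Lt$ have the form $v_i(x)=\lambda_i^{-1/2}\langle f_i,\varphi(x)-\mu_X\rangle$, where the $f_i$ are orthonormal in $\mathcal H$. Hence
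$$((I-P_t)v_i)(x)=\lambda_i^{-1/2}\langle f_i,\varphi(x)-\mu_t(x)\rangle .$$
Since $(I-P_t)\mathbf 1=0$, inequality (7) gives
$$\|(I-P_t)Q_{Lt}\|_F^2\lesssim\frac{M(Lt)+N(t)}L\lesssim \frac{N(t)}L .$$

(ii) For any orthogonal projections $P$ and $Q$, expansion of the traces shows that
$$\begin{aligned}\|(I-Q)P\|_F^2&=\operatorname{rank}P-\operatorname{rank}Q+\|(I-P)Q\|_F^2,\\ \|P-Q\|_F^2&=\operatorname{rank}P-\operatorname{rank}Q+2\|(I-P)Q\|_F^2 .\end{aligned}\tag{11}$$
Put $\eta=\varepsilon/4$ and $q=\lceil1/\eta\rceil$, and take $L$ from (i) with $\eta$ in place of $\varepsilon$. Since $M$ is nonincreasing, one of the values $s=L^{2i}t$, $0\le i<q$, satisfies $M(s)-M(L^2s)\le\eta M(t)$. By (i) and (11),
$$\|(I-Q_{L^2s})P_{Ls}\|_F^2\le(1+\eta)M(s)-M(L^2s)+\eta(1+\eta)M(s)\le4\eta M(t).$$
Take $L'=L^{2q}$. The range of $P_{L't}$ lies in that of $P_{Ls}$, and the range of $Q_{L^2s}$ lies in that of $Q_t$. This proves (ii).

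(iii) The denominators are positive, by the remark after (5) and by (8). Let $\gamma$ be the smaller ratio, put $L=K\varepsilon^{-b}$ as in (i), and suppose $L^2\gamma<1$. Then there is $t>0$ with $N(t)=N(L^2t)=k$, or with $M(t)=M(L^2t)=k$. In the first case take $(P,Q)=(P_t,Q_{Lt})$. In the second take $(P,Q)=(P_{Lt},Q_{L^2t})$.

By (i), one rank equals $k$, the other is within $\varepsilon k$ of $k$, and $\|(I-P)Q\|_F^2\le2\varepsilon k$. Thus $\|P-Q\|_F^2\le5\varepsilon k$ by (11). The ranges of $P$ and $P^{(k)}$ are nested, as are those of $Q$ and $Q^{(k)}$. It follows that
$$\|P^{(k)}-Q^{(k)}\|_F^2\le(1+\sqrt5)^2\varepsilon k .$$
This bound is trivial for $\varepsilon>1$. Let $\varepsilon$ decrease to $(K^2\gamma)^{1/(2b)}$. □

### 2.5 Ward's Method and the Limits of the Comparison

**Remark 2.** The restriction $\alpha<2$ is necessary. For $\alpha=2$ the matrix $G$ has rank at most $d$, whereas all heights are positive if the observations are distinct. The upper bound in (1) then fails whenever $2d<j<n$.

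The greedy rule is also essential. Take $n/2$ copies each of two points at distance one, so that $\lambda_1=n/2$. A hierarchy that first pairs every observation with an unlike one has no merge of e-distance greater than one.

**Remark 3.** Neither the shift of index nor the dependence on dimension can be dropped from (1). Let $Y\subset\mathbb R^{d-1}$ have $k\ge2$ points at mutual distances at least one, and let $X=Y\times\{-\eta,\eta\}$ with $0<\eta\le1/5$. By (3), the first $k$ merges join the pairs $(y,\pm\eta)$, so $h_k=(2\eta)^\alpha$. If $g$ is the sign of the last coordinate, concavity gives
$$\frac{g^TGg}{g^Tg}=\frac1k\sum_{y,y'\in Y}\left[(\|y-y'\|^2+4\eta^2)^{\alpha/2}-\|y-y'\|^\alpha\right]\ge\alpha k\eta^2(\operatorname{diam}Y)^{\alpha-2}.\tag{12}$$

First let $d=3$, $Y=\{1,\dots,q\}^2$ and $\eta=q^{-\alpha/2}$, with $q\to\infty$. The quotient (12) is bounded away from zero. The proof of (8), with balls of radius $1/5$, gives the same conclusion on the $(k-1)$-dimensional space of centered vectors that are constant on pairs. By reflection symmetry this space is orthogonal to both $g$ and $Gg$. Hence $\lambda_k\gtrsim1$, while $h_k\to0$.

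Next let $Y$ be the standard basis of $\mathbb R^{d-1}$, with $d\ge3$ and $\eta=1/5$. After the pairs are merged, all e-distances have one common value, at most $5$, and (3) preserves it. Thus $h_1\le5$, while $\lambda_1\ge\alpha(d-1)/50$ by (12). So $K$ must grow at least linearly with $d$.

## 3. Applications

We use the following inequality of Daniels (1945), which is also a case of Doob's maximal inequality. If $Y_1,\dots,Y_n$ are iid real random variables and $0<\delta<1$, then with probability at least $1-\delta$,
$$\#\{i:Y_i>r\}\le\delta^{-1}n\Pr(Y_1>r)\quad\text{for all }r.\tag{13}$$

### 3.1 Heights in Large Samples

Let $X_1,X_2,\dots$ be iid in $\mathbb R^d$, and let $h_{j,n}$ be the heights for the first $n$ observations. If $E\|X_1\|^\alpha<\infty$, let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of the covariance operator of $\varphi(X_1)$.

These numbers are familiar from testing. By (5) and the central limit theorem in $\mathcal H$, the e-distance between two independent samples from this population converges in law to $\sum_j\omega_j\xi_j^2$, where the $\xi_j$ are independent standard normal variables. The same weights govern the dendrogram.

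**Corollary 2.** *(i) If $E\|X_1\|^\alpha<\infty$, then almost surely, for all $j$,*
$$K^{-1}\omega_{2j}\le\liminf_{n\to\infty}\frac{h_{j,n}}n\le\limsup_{n\to\infty}\frac{h_{j,n}}n\le K\omega_{\lceil j/2\rceil}.$$

*(ii) For an arbitrary population, $h_{1,n}/n$ is bounded in probability if and only if $\sup_r r^\alpha\Pr(\|X_1\|>r)<\infty$.*

*Proof.* (i) By the strong law, the scatter operator divided by $n$ converges almost surely, in Hilbert–Schmidt norm, to the covariance operator. Hence $\lambda_j/n\to\omega_j$ for all $j$, and (1) applies.

(ii) One of any two disjoint doubles misses the origin. Thus
$$\pi_1\le\sup_r r^\alpha\#\{i\le n:\|X_i\|>r\},$$
and sufficiency follows from (10) and (13).

Conversely, put $p_r=\Pr(\|X_1\|>r)$ and suppose $r^\alpha p_r\to\infty$ along a sequence. Take $n=\lceil1/p_r\rceil$. With probability at least $1-\exp(-1)-o(1)$, the sample contains a point of norm greater than $r$ and a point of norm at most $r/2$. Corollary 1, applied to these two singletons, gives $h_{1,n}/n\gtrsim r^\alpha p_r$. □

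### 3.2 Recovery of Classes with Heavy Tails

**Corollary 3.** *Suppose $X$ is divided into $k\ge2$ classes, with locations $a_1,\dots,a_k\in\mathbb R^d$ at mutual distances at least $\Delta>0$. Suppose that, for some $\sigma>0$ and all $r>0$, at most $n(\sigma/r)^\alpha$ observations lie farther than $r$ from the location of their class. Put*
$$q=Kk^{b+1}n(\sigma/\Delta)^\alpha .$$
*If every class has more than $q$ members, then the partition into $k$ clusters agrees with the classes, after relabeling, on all but at most $q$ observations.*

*Proof.* Among $k+1$ disjoint doubles, one contains no $a_i$. Hence $\pi_k\le n\sigma^\alpha$, and (10) gives $h_k\lesssim k^bn\sigma^\alpha$. By Theorem 1(i), each of the $k$ clusters lies in a ball of radius $\Delta/5$, apart from at most $Kk^bn(\sigma/\Delta)^\alpha$ members.

Call an observation good if it lies in the ball of its cluster and within $\Delta/5$ of its class location. With a suitable constant in $q$, at most $q$ observations are not good. Two good observations in one cluster have class locations within $4\Delta/5$ of each other, so they belong to the same class. Every class has a good member. The good observations therefore define a bijection between the $k$ classes and the $k$ clusters. □

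Consider a sample from a mixture whose components satisfy $\Pr(\|X_1-a_i\|>r\mid\text{class }i)\le(\sigma_0/r)^\alpha$ for all $r$. By (13), the tail hypothesis holds with probability at least $1-\delta$ when $\sigma^\alpha=\sigma_0^\alpha/\delta$. The resulting bound on the proportion of errors does not depend on $n$. For $\alpha=1$ this includes multivariate Cauchy components, which have no mean.

## 4. Summary

In fixed dimension and for $0<\alpha<2$, three sequences agree up to constant factors in value and index: the heights of the greedy e-hierarchy, the eigenvalues of the centered distance matrix, and the packing values of the data. The cluster spaces and the eigenspaces approximately interlace, and they nearly coincide at a large gap. A cut at height $t$ produces clusters that are separated at level $t$ and homogeneous at level $Kt$, so the algorithm achieves both aims of the joint between-within criterion.

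These conclusions hold for every data set and every way of breaking ties. The two-sided comparison with the spectrum fails for Ward's method. We have not determined the best exponent $b$, or the true growth of $K$ with the dimension.

## APPENDIX

**Notation and Definitions.** Put $\beta=3\alpha/4$. A set $C$ is *$(L,R)$-tight at $c$* if the mean of $\|x-c\|^\beta$ over $C$ is at most $(LR)^\beta$.

For $F:X\to\mathcal H$, let $\|F\|_p^p=\sum_x\|F(x)\|^p$, and define the norm
$$\|F\|_*=\max_{\emptyset\ne U\subset X}|U|^{-1/6}\|\mathbf 1_UF\|_{3/2}.$$
Taking $U=\{x:\|F(x)\|>a\}$ shows that
$$\#\{x:\|F(x)\|>a\}\le\|F\|_*^2/a^2 .\tag{14}$$

A finite set $Z\subset\mathbb R^d$ will be listed in farthest-first order (Gonzalez 1985). Thus $z_1$ is arbitrary, $\rho_1=\infty$, and $z_i$ maximizes $\rho_i=\operatorname{dist}(z_i,\{z_1,\dots,z_{i-1}\})$. The $\rho_i$ are nonincreasing. Every point of $Z$ is within distance $\rho$ of $Z_\rho=\{z_i:\rho_i>\rho\}$, and $\rho_i\le\|z_i-z_{i'}\|$ for $i'<i$.

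**Lemma 1.** *Let $L,a\ge1$ and $R,t>0$, and fix a ball of radius $aR$. At most $K_La^d$ clusters $C\in\mathcal C(t)$ have $R_t(C)\ge R$ and are $(L,R)$-tight at a point of this ball.*

*Proof.* By covering the ball, translating and scaling, we may assume that $a=R=1$ and that the ball is centered at the origin. By (6), the centroids in question are more than one apart. The mean of $\|x\|^\beta$ on each such cluster is at most $K_L$.

Move all observations outside $\mathbb B(0,y)$ to the origin. Since $\|\varphi(x)\|=\sqrt2\|x\|^{\alpha/2}$, each of these centroids moves by at most $\sqrt2K_Ly^{-\alpha/4}$. Choose $y$ to make this less than $1/4$. The new centroids are more than $1/2$ apart and lie in the closed convex hull of the compact set $\varphi(\mathbb B(0,y))$. This hull is compact and depends only on $L$, $d$ and $\alpha$. □

**Lemma 2.** *Let $\nu(s)$ be the largest number of clusters of $\mathcal C(s)$ whose sizes lie in one interval $[2^i,2^{i+1})$. Then*
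$$\|\mu_s-\mu_{2s}\|_*^2\lesssim s\nu(s).$$

*Proof.* List the successive partitions from $\mathcal C(s)$ to $\mathcal C(2s)$, and let $E_0,\dots,E_q$ be the operators that average over their clusters. The operators $\Delta_i=E_{i-1}-E_i$ are orthogonal projections. In reverse order they give martingale differences, a weighted form of the Haar transform of a dendrogram (Murtagh 2007).

Put $f_i=\Delta_i\varphi$, so that $\sum_if_i=\mu_s-\mu_{2s}$. If merge $i$ joins $A$ and $B$, then $f_i$ vanishes outside $A\cup B$. For $x\in A$, (5) gives
$$\|f_i(x)\|^2=\frac{|B|^2}{(|A|+|B|)^2}\|\mu_A-\mu_B\|^2=e(A,B)\Big(\frac1{|A|}-\frac1{|A\cup B|}\Big).$$
Here $e(A,B)\le2s$, and the differences of reciprocals telescope. Thus
$$\sum_i\|f_i(x)\|^2\le 2s/|C|\qquad\text{for }x\in C\in\mathcal C(s).\tag{15}$$

For martingales with values in a Hilbert space and $1<p<\infty$, Burkholder (1988) proved that the $L^p$ norm of the square function is at most $\max(p,p/(p-1))-1$ times the $L^p$ norm of the martingale. Hence, for $p\in\{3/2,3\}$,
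$$\Big\|\Big(\sum_i\|\Delta_iF\|^2\Big)^{1/2}\Big\|_p\le2\|F\|_p .$$
These two exponents are conjugate and the $\Delta_i$ are self-adjoint. By duality, any functions $g_i:X\to\mathcal H$ satisfy
$$\Big\|\sum_i\Delta_ig_i\Big\|_p\le2\Big\|\Big(\sum_i\|g_i\|^2\Big)^{1/2}\Big\|_p,\qquad p\in\{3/2,3\}.\tag{16}$$

Fix a nonempty $U\subset X$, and write $\nu=\nu(s)$ and $w=|U|/\nu$. Let $Y$ be the union of the clusters of $\mathcal C(s)$ of size at most $w$. Since $\Delta_if_i=f_i$, we have $\mu_s-\mu_{2s}=F_1+F_2$, where
$$F_1=\sum_i\Delta_i(\mathbf 1_Yf_i),\qquad F_2=\sum_i\Delta_i(\mathbf 1_{X\setminus Y}f_i).$$
Apply (15) and (16), and sum over the dyadic size classes:
$$\|F_1\|_{3/2}^{3/2}\lesssim s^{3/4}\sum_{|C|\le w}|C|^{1/4}\lesssim s^{3/4}\nu w^{1/4}=(s\nu)^{3/4}|U|^{1/4},$$
$$\|F_2\|_3^3\lesssim s^{3/2}\sum_{|C|>w}|C|^{-1/2}\lesssim s^{3/2}\nu w^{-1/2}=(s\nu)^{3/2}|U|^{-1/2}.$$
By Hölder's inequality, $\|\mathbf 1_UF_2\|_{3/2}\le|U|^{1/3}\|F_2\|_3$. Consequently $\|\mathbf 1_U(F_1+F_2)\|_{3/2}\lesssim(s\nu)^{1/2}|U|^{1/6}$. □

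**PROOF OF THEOREM 1(i).** The merges inside $C$ form an e-hierarchy of $C$, so we may assume that $C=X$ and $h_1\le t$. By (14), it is enough to prove
$$\min_{c\in X}\|\varphi-\varphi(c)\|_*^2\lesssim t .$$
If the minimum is zero there is nothing to prove. Both sides scale in the same way under dilation of the data. We may therefore assume that the minimum equals one and is attained at $c=0$. We must show that $t\gtrsim1$. By (14),
$$\#\{x:\|x\|>r\}\le r^{-\alpha}\quad\text{for all }r>0.\tag{17}$$

For any cluster $A$, choose $c\in A$ with $\varphi(c)$ nearest to $\mu_A$. Then
$$\|\varphi(x)-\varphi(c)\|\le2\|\varphi(x)-\mu_A\|\quad\text{for all }x\in A.\tag{18}$$
Put $V(s)=\|\varphi-\mu_s\|_*$. Taking $A=X$ in (18) shows that $V(t)\ge1/2$.

Let $\theta=\alpha/(d+\alpha)$. We claim that, for every $L\ge1$ and $0<s\le1$,
$$s\nu(s)\le4L^{-\alpha}V(s)^2+K_Ls^\theta .\tag{19}$$
Consider the clusters of $\mathcal C(s)$ with sizes in $[w,2w)$, and put $R=(s/(2w))^{1/\alpha}$. All of them have scale greater than $R$. Call such a cluster tight if it is $(L,R)$-tight at one of its members.

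Suppose $q\ge1$ of these clusters are not tight, and let $U$ be their union. By (18), the mean of $\|\varphi-\mu_s\|^{3/2}$ over each of them is at least $2^{-3/4}(LR)^\beta$. Therefore
$$V(s)^2\ge\tfrac12|U|(LR)^\alpha\ge\tfrac14qsL^\alpha .$$
This gives the first term of (19).

If a cluster is tight at $c$, Markov's inequality shows that at least half of it lies within $2^{1/\beta}LR$ of $c$. Put $a=2^{1+1/\beta}Ls^{-1/(d+\alpha)}$. If $\|c\|>aR$, then at least $w/2$ members have norm greater than $aR/2$. By (17), the number of such clusters is at most
$$\frac2w\Big(\frac{aR}2\Big)^{-\alpha}\lesssim s^{\theta-1}.$$
By Lemma 1, at most $K_La^d$ clusters are tight at a point with $\|c\|\le aR$. This is at most $K_Ls^{\theta-1}$ after increasing $K_L$. Hence (19) holds.

Now let $\Gamma=\sup_{0<s\le1}s^{1-\theta}\nu(s)$, which is finite because $\nu\le n$. For sufficiently small $s$ we have $\mu_s=\varphi$. Thus Lemma 2 gives, for $s\le1$,
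$$V(s)\le\sum_{i\ge1}\|\mu_{2^{-i}s}-\mu_{2^{1-i}s}\|_*\lesssim\sum_{i\ge1}\big(\Gamma2^{-i\theta}s^\theta\big)^{1/2}\lesssim(\Gamma s^\theta)^{1/2}.$$
Substitution in (19) yields $\Gamma\le KL^{-\alpha}\Gamma+K_L$, with $K$ independent of $L$. Choose $L$ so that $KL^{-\alpha}\le1/2$. Then $\Gamma\lesssim1$, and $V(s)^2\lesssim s^\theta$ for $s\le1$. Since $V(t)\ge1/2$, we conclude that $t\gtrsim1$. □

By part (i), the proportion of a cluster farther than $yR_t(C)$ from its center is at most $Ky^{-\alpha}$. Since $\beta<\alpha$, every cluster is $(K,R_t(C))$-tight at its center, for a suitable $K$. Lemma 1 therefore gives, for all $u$, all $R,t>0$ and all $a\ge1$,
$$\#\{C\in\mathcal C(t):R\le R_t(C)\le2R,\ c(C)\in\mathbb B(u,aR)\}\lesssim a^d .\tag{20}$$

**PROOF OF THEOREM 1(ii).** Choose $K_1$ with $K_1^\alpha>4K$, where $K$ is the constant in (i). Suppose $C\in\mathcal C(s)$ is contained in $C'\in\mathcal C(2s)$. By (i), fewer than $|C|/2$ members of $C$ are farther than $K_1R_s(C)$ from $c(C)$, and the same is true with $c(C')$ in place of $c(C)$. Some member is therefore within this distance of both centers. Writing $R_s(x)$ for the scale of the cluster of $x$, we obtain
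$$\|c_s(x)-c_{2s}(x)\|\le2K_1R_s(x).\tag{21}$$

For $i\ge1$ put $s_i=2^{-i}t$ and $r_i=\eta r\,2^{-i/(2(d+\alpha))}$. Choose $\eta\in(0,1]$, depending only on $d$ and $\alpha$, so that $2K_1\sum_ir_i\le r$. For large $i$ we have $c_{s_i}(x)=x$ and $R_{s_i}(x)\le s_i^{1/\alpha}\le r_i$.

Suppose $x\in\mathbb B(u,r)$ and $\|x-c_t(x)\|>r$. By (21), $R_{s_i}(x)>r_i$ for some $i\ge1$. For the largest such $i$, (21) also gives $\|x-c_{s_i}(x)\|\le r$. Hence $x$ belongs to a cluster of $\mathcal C(s_i)$ with scale greater than $r_i$ and center in $\mathbb B(u,2r)$. By (20), the total size of these clusters is at most
$$K\sum_{l\ge0}(r/r_i)^d\,s_i(2^lr_i)^{-\alpha}\lesssim 2^{-i/2}\,tr^{-\alpha}.$$
Summing over $i$ completes the proof. □

**PROOF OF PROPOSITION 1.** Let $Z$ be the set of centers of $\mathcal C(t)$. Put $k=N(t)$, $m=\operatorname{rank}\Pi$, and $v_x=\psi_x-\psi_{c_t(x)}$. The mean minimizes the sum of squared deviations within each projected cluster. It therefore suffices to prove $\sum_x\|\Pi v_x\|^2\lesssim t(m+k)$.

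Discard the observations with $v_x=0$. For the others, let $\delta_x$ be the integer power of two with $\delta_x<\|x-c_t(x)\|\le2\delta_x$. By Theorem 1(ii) and a covering argument,
$$\#\{x\in X\cap\mathbb B(u,4\delta):\delta_x=\delta\}\lesssim t\delta^{-\alpha}\quad\text{for all }u,\delta.\tag{22}$$
For $l\in\mathbb Z$, let $v_{x,l}$ be the restriction of $v_x$ to $2^l\delta_x\le r<2^{l+1}\delta_x$. By (4),
$$|v_{x,l}|\lesssim\min(1,2^{-l}),\qquad\|v_{x,l}\|^2\lesssim\epsilon_l\delta_x^\alpha,\qquad\text{where }\epsilon_l=2^{l\alpha}\min(1,2^{-2l}).\tag{23}$$

Fix $l$. Given $(u,r)$, let $\delta$ be the power of two with $2^l\delta\le r<2^{l+1}\delta$. Let $q(u,r)$ be the number of $x$ with $v_{x,l}(u,r)\ne0$. Each such $x$ has $\delta_x=\delta$, and both $x$ and $c_t(x)$ lie in $\mathbb B(u,r+2\delta)$.

If $l\le0$, then (22) gives $q\lesssim t\delta^{-\alpha}$. If $l\ge1$, each such $x$ is within $3\delta$ of a point of $Z_\delta\cap\mathbb B(u,3r)$. In that case
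$$q(u,r)\lesssim t\delta^{-\alpha}p(u,r),\qquad p(u,r)=|Z_\delta\cap\mathbb B(u,3r)| .$$
Call $(u,r)$ *crowded* if $l\ge1$ and $p(u,r)\ge2$. Write $v_{x,l}=v_x'+v_x''$, where $v_x''$ is the restriction to the crowded set.

Off the crowded set, $q\lesssim t\delta^{-\alpha}$. For real numbers $g_x$, the Cauchy–Schwarz inequality gives, pointwise,
$$\Big(\sum_xg_xv'_x\Big)^2\lesssim t\sum_xg_x^2\,\delta_x^{-\alpha}(v'_x)^2 .$$
Integrating and using (23), we see that the map $g\mapsto\sum_xg_xv_x'$ has squared operator norm at most $Kt\epsilon_l$. Its composition with $\Pi$ has rank at most $m$, so
$$\sum_x\|\Pi v'_x\|^2\lesssim mt\epsilon_l .$$

At a crowded point $p\le2(p-1)$, and all but the earliest of the points counted by $p$ have $\rho_i\le6r$. Thus
$$p(u,r)\le2\,\#\{i\ge2:\|z_i-u\|\le3r,\ 2^{-l-1}r<\rho_i\le6r\}.$$
For a given $i$, the set of $(u,r)$ satisfying these conditions has measure at most $Kl$ with respect to $r^{-d-1}du\,dr$. By (23), for $l\ge1$,
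$$\sum_x\|v''_x\|^2\lesssim t\epsilon_l\int_{\text{crowded}}p(u,r)\,\frac{du\,dr}{r^{d+1}}\lesssim klt\epsilon_l .$$

Finally, Minkowski's inequality gives
$$\Big(\sum_x\|\Pi v_x\|^2\Big)^{1/2}\lesssim\sum_{l\in\mathbb Z}\big(t\epsilon_l(m+k|l|)\big)^{1/2}\lesssim\big(t(m+k)\big)^{1/2}.$$
The series converges because $0<\alpha<2$. □

**PROOF OF INEQUALITY (10).** Fix $t>\pi_j$. We find at most $j$ points near which every cluster at height $T\ge t$ must lie. We then show that $N(T)-j$ has a geometrically decreasing bound as $T$ grows geometrically.

*Step 1: Anchors.* Call $\mathbb B(u,r)$ *heavy* if it contains at least $tr^{-\alpha}$ observations. Heavy balls exist, and their radii are at least $(t/n)^{1/\alpha}$. We make a greedy selection in the manner of Mettu and Plaxton (2003). Among heavy balls whose radii are powers of two, repeatedly choose one of least radius whose double misses the doubles already chosen. Since $t>\pi_j$, at most $j$ balls are chosen. Let $Z$ be the set of their centers.

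If a heavy ball has a radius that is a power of two, its double meets the double of a chosen ball of no larger radius. Rounding up the radius, we obtain
$$\operatorname{dist}(u,Z)\le8r\quad\text{for every heavy ball }\mathbb B(u,r).\tag{24}$$

Let $T\ge t$, $C\in\mathcal C(T)$ and $R=R_T(C)$. The ball $\mathbb B(c(C),K_1R)$ contains at least half of $C$, so it is heavy. By (24) there is $z\in Z$ with $\|z-c(C)\|\le8K_1R$. We call it the *anchor* of $C$. Theorem 1(i) then gives
$$\#\{x\in C:\|x-z\|>yR\}\lesssim y^{-\alpha}|C|\quad\text{for all }y>0.\tag{25}$$
By the triangle inequality and (25),
$$\|\mu_C-\varphi(z)\|\le\frac{\sqrt2}{|C|}\sum_{x\in C}\|x-z\|^{\alpha/2}\le(K_2R^\alpha)^{1/2}.\tag{26}$$

Call $C\in\mathcal C(T)$ *settled* if $\|\mu_C-\varphi(z)\|^2\le R_T(C)^\alpha/2$ for some $z\in Z$. Two clusters settled at the same $z$ would contradict (6). So at most $j$ clusters of $\mathcal C(T)$ are settled.

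*Step 2: $N(K_3t)\lesssim j$ for a suitable $K_3$.* Let $0<\gamma<1/4$, and keep the notation of Step 1. Suppose that no $z'\in Z$ satisfies
$$\gamma R\le\|z'-z\|\le R/\gamma .\tag{27}$$
Then every point of the annulus $2\gamma R\le\|x-z\|\le R/(2\gamma)$ is at distance at least $\gamma R$ from $Z$. Cover the annulus by at most $K_\gamma$ balls of radius $\gamma R/9$ centered in it. By (24), none of them is heavy. After increasing $K_\gamma$, the annulus therefore contains at most $K_\gamma tR^{-\alpha}=K_\gamma(t/T)|C|$ observations.

Split the sum in (26) into the inner ball, the annulus and the exterior, and use (25) on the exterior. This gives
$$\|\mu_C-\varphi(z)\|\le\big(K\gamma^{\alpha/2}+K_\gamma t/T\big)R^{\alpha/2}.$$
Fix $\gamma$ so that the first term in parentheses is at most $1/4$. Then take $T=K_3t$, with $K_3$ so large that the second term is at most $1/4$. With these choices, $C$ is settled.

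Thus each unsettled cluster of $\mathcal C(K_3t)$ has a point $z'\in Z$ satisfying (27). Choose points of $Z_{\gamma R/3}$ within $\gamma R/3$ of $z$ and of $z'$. They are distinct, and the later one, $z_i$, satisfies
$$i\ge2,\qquad\gamma R/3<\rho_i\le2R/\gamma,\qquad\|z_i-c(C)\|\lesssim R .$$
Assign $C$ to this index $i$. By (20), applied to a bounded number of dyadic scales, at most $K$ clusters are assigned to any one index. Hence $N(K_3t)\lesssim j$.

*Step 3: Decay of the excess.* Put $\Lambda=2K_2\ge2$, and let $T\ge t$. By (26), a cluster of $\mathcal C(T)$ that is still a cluster of $\mathcal C(\Lambda T)$ is settled at height $\Lambda T$. There are at most $j$ such clusters. Every other cluster of $\mathcal C(\Lambda T)$ contains at least two clusters of $\mathcal C(T)$. Therefore
$$N(\Lambda T)-j\le\tfrac12\big(N(T)-j\big).$$
Together with Step 2, this gives $N(\Lambda^iK_3t)-j\le K2^{-i}j$ for all $i\ge0$.

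Take the least $i\ge0$ with $K2^{-i}j<m+1$. Then $N(\Lambda^iK_3t)\le j+m$, and so
$$h_{j+m}\le\Lambda^iK_3t\lesssim\Big(1+\frac j{m+1}\Big)^bt,\qquad b=\log_2\Lambda\ge1 .$$
Letting $t$ decrease to $\pi_j$ proves (10). □
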